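# Certifying Imbalances in Neurosymbolic Learning: A Closed-Form Bound and Matching NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In neurosymbolic learning, a classifier with $c$ classes is supervised through a known function $\sigma$ of the hidden labels of $M$ instances. Tsamoura, Wang and Roth measure the difficulty of class $j$ by a nonconvex program: the largest risk on that class compatible with a given error on the outputs of $\sigma$. We ask how closely an efficiently computable bound can follow this program. We assume i.i.d. instances, a fixed $M\ge2$, and an $M$-unambiguous $\sigma$ given as a table.

We give a closed-form bound that is within a factor $O(r_j/r_{\min}^{M-1})$ of the program, where $\mathbf r$ is the hidden label marginal. Improving this factor by more than a constant is NP-hard for every efficiently computable family of marginals with sufficiently many classes of nearly minimal probability. In particular, if class $j$ is $\rho$ times as frequent as each other class, with $1\le\rho\le c^{1-\delta}$ and $\delta>0$ fixed, the optimal polynomial-time factor is $\Theta(\rho c^{M-2})$ unless P = NP. For balanced problems with $M\ge3$, we derive consequences for ranking classes, validating classifiers, and enforcing the label marginal.

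## 1 Introduction

A neurosymbolic system passes the predictions of a neural classifier to a symbolic component. In the setting we consider, called NeSy in [1], only the output of that component is annotated. Any guarantee about the classifier must then be inferred from the behavior of the whole system.

**Example 1 (after [1]).** Each sample consists of two digit images and the larger of the two digits. Mistaking a nine for an eight nearly always changes this answer. Mistaking a zero for a one changes it only if the other digit is zero. A system that is rarely wrong may therefore be much worse on zeros than on nines.

Tsamoura, Wang and Roth [1] call such differences *learning imbalances*. They attach to each class $j$ a curve $\Phi_{\sigma,j}(t)$, the worst risk on class $j$ when the system errs with probability $t$, and compare classes through the growth of these curves. Their generalization bound also requires evaluating $\Phi_{\sigma,j}$.

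This leaves a computational question. The curve is the value of a nonconvex maximization problem, which [1] treats with a local numerical solver. A local maximum may underestimate the value, whereas a risk guarantee needs an upper bound. Relaxations give upper bounds but may be loose. *How tight can a bound be if it must be both valid and efficiently computable?*

**Contributions.** We assume i.i.d. instances, a fixed number $M$ of instances per sample, and the $M$-unambiguity condition of [2]. Let $\Gamma_j=r_j/r_{\min}^{M-1}$.

- A closed-form bound approximates the whole curve within $O(\Gamma_j)$ (Theorem 2). Unless P = NP, this is optimal up to a constant for all *wide-tailed* families of marginals, including the uniform one (Theorem 4). For $M=2$, the case analyzed in [1], $\Gamma_j$ is the imbalance ratio between class $j$ and the rarest class.
- For uniform labels and $M\ge3$, it is hard even to tell which of two classes is more difficult, although their curves differ by a factor $\Omega(c^{M-2})$ (Corollary 5).
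- Suppose that $M\ge3$, predictions are balanced, and the hidden marginal is unknown. On a certain family of components, $O(c)$ weakly labeled samples suffice to validate a perfect classifier on one class. Polynomial-time validators need $\Theta(c^{M-1})$ samples unless NP $\subseteq$ BPP (Theorem 6).
- For uniform labels, hardness persists if the label marginal is enforced within total variation $c^{-\gamma}$, for fixed $\gamma<1/M$. Enforcing it exactly yields interactive certificates that lose a factor $O(c\log c)$ in the system error. For $M\ge4$, this separates exact from approximate enforcement unless the polynomial hierarchy collapses (Theorem 7).

The appendix contains all proofs.

## 2 Preliminaries

**Data and models.** Let $\mathcal Y=[c]$ with $c\ge3$. A random instance has gold label $Y$ and predicted label $\hat Y$, with marginals $\mathbf r$ and $\mathbf q$. We assume $\theta:=r_{\min}>0$. As in [1], a classifier is represented by its confusion matrix $H_{ab}=\mathbb P(\hat Y=b\mid Y=a)$, which may be any row-stochastic matrix. We write
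$$
R=\mathbb P(\hat Y\ne Y),\qquad R_j=1-H_{jj},\qquad \varepsilon_j=\mathbb P(\text{exactly one of }Y,\hat Y\text{ equals }j).
$$
These are the *risk*, the *class-specific risk*, and a two-sided error that satisfies $r_jR_j\le\varepsilon_j$.

**Neurosymbolic learning.** Let $(Y_i,\hat Y_i)_{i\in[M]}$ be independent copies of $(Y,\hat Y)$, collected in vectors $\mathbf Y,\hat{\mathbf Y}$. A symbolic component is a function $\sigma:\mathcal Y^M\to\mathcal S$. The *weak label* is $\sigma(\mathbf Y)$, and the *partial risk* is
$$
R_{\mathsf P}=\mathbb P\big(\sigma(\hat{\mathbf Y})\ne\sigma(\mathbf Y)\big).
$$
The component is *$M$-unambiguous* if the $c$ values $\sigma(a,\dots,a)$ are distinct [2]. All components in this paper have this property.

**The risk program.** For $t\ge0$, define
$$
\Phi_{\sigma,j}(t)=\max_H\{R_j:\ R_{\mathsf P}\le t\}.\tag{1}
$$
This is program (2) of [1], written for general $M$. That program uses the constraint $R_{\mathsf P}=t$, which gives the same value for $t\le1/2$ (Appendix A).

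**Computation.** We fix $M\ge2$, and asymptotic constants may depend on it. The input consists of the table of $\sigma$, a class $j$, and rational $\mathbf r$ and $t$. Enumerating the pre-images of a weak label is thus easy. A *$g$-approximate bound* is a number $U$ with $\Phi_{\sigma,j}(t)\le U\le g\,\Phi_{\sigma,j}(t)$.

## 3 Theory: The Approximability Of Class-Specific Risk Bounds

### 3.1 A Closed-Form Bound

Errors that occur alone in a sample are easy to account for. Simultaneous errors are harder because they may cancel. We control their frequency through the total risk.

**Proposition 1 (Linear risk bound).** *If $\sigma$ is $M$-unambiguous, then $R\le(2M^2+1)R_{\mathsf P}/\theta^{M-1}$.*

Let $\mathbf Y^{i\to a}$ be $\mathbf Y$ with its $i$-th entry replaced by $a$. Define
$$
d(a,b)=\sum_{i=1}^M\mathbb P\big(\sigma(\mathbf Y^{i\to a})\ne\sigma(\mathbf Y^{i\to b})\big),\qquad
\lambda_j=\min_{b\ne j}d(j,b),\qquad
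t_j=\frac{\lambda_j\theta^{M-1}}{4M^4}.
$$
The number $\lambda_j$ measures how visible an isolated error on class $j$ must be. It is computable in polynomial time. Our bound is
$$
U_j(t)=\begin{cases}\min\{1,\ 2t/(r_j\lambda_j)\},&t\le t_j,\\ 1,&t>t_j.\end{cases}
$$

**Theorem 2 (Closed-form bound).** *Let $\sigma$ be $M$-unambiguous.*

*(a) Every classifier with $R_{\mathsf P}\le t_j$ satisfies $\varepsilon_j\le2R_{\mathsf P}/\lambda_j$.*

*(b) The bound $U_j(t)$ is $4$-approximate for $t\le t_j$, and $8M^4\Gamma_j$-approximate for every $t$.*

**Example 2 (Example 1, continued).** For uniform digits, $d(a,b)=\max\{a,b\}/5$ when $a\ne b$. Hence $\lambda_0=1/5$ and $\lambda_9=9/5$. The bound initially grows nine times faster for zero than for nine.

**Comparison to previous work.** For $M=2$ and any marginal, [1, 2] give $R\le\sqrt{c(c-1)R_{\mathsf P}}$. With uniform labels, Proposition 1 gives $R\le9cR_{\mathsf P}$. For $c\ge10$, this is at least as strong whenever the earlier bound is at most one. The linear bound in [2] does not depend on the marginal, but needs the further condition of 1-unambiguity.

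### 3.2 A Matching Lower Bound

Returning the trivial value above $t_j$ may seem wasteful. We show that, in the worst case, it is unavoidable a constant factor later.

A *tail* for class $j$ is a set $T\subseteq\mathcal Y\setminus\{j\}$ with $r_a\le2\theta$ for all $a\in T$. Its *weight* is $\mu=|T|\theta$. Consider a family of pairs $(\mathbf r,j)$, one for each $c$, computable in time polynomial in $c$. We call it *wide-tailed* if, for some $\delta>0$ and all large $c$, there is a tail with $r_j\le\mu^{M-1}c^{-\delta}$. Appendix A verifies this inequality for:

- uniform labels;
- labels where class $j$ is $\rho$ times as frequent as each other class, with $1\le\rho\le c^{1-\delta'}$ for fixed $\delta'>0$;
- exponentially decaying ratios, as used in long-tailed benchmarks, with $2\le r_{\max}/r_{\min}\le c^{1/(M+1)}$ and any $j$.

**Proposition 3 (Reduction).** *Let $G$ be a simple graph on $[n]$, let $2\le k\le n$, and let $T$ be a tail for $j$ with*
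$$
r_j\le\mu^{M-1}/(16n)^M.\tag{2}
$$
*In polynomial time one can construct an $M$-unambiguous $\sigma$ with $\lambda_j\ge\mu$ and the following properties.*

*(a) If $G$ has a $k$-clique, some classifier has $R_j=1$ and $R_{\mathsf P}\le t^*:=5^M\mu\theta^{M-1}$. For uniform $\mathbf r$, its prediction is a function of $Y$, and $\mathrm{TV}(\mathbf q,\mathbf r)\le4nc^{-1/M}$.*

*(b) If $G$ has no $k$-clique, every classifier satisfies $\varepsilon_j\le11R_{\mathsf P}/\mu$.*

Notice that $t^*\le4M^45^Mt_j$. For constant $\mu$, case (b) makes class $j$ as easy as under full supervision, up to a constant. In case (a), the class can be lost entirely almost as soon as Theorem 2 permits.

**Theorem 4 (Optimal approximation factor).** *Fix $M\ge2$ and a wide-tailed family. Unless P = NP, no polynomial-time algorithm returns a $\Gamma_j/(12\cdot5^M)$-approximate bound for all large $c$, all $M$-unambiguous $\sigma$, and all $t$. Under this assumption, the optimal polynomial-time factor for the family is $\Theta(r_j/r_{\min}^{M-1})$.*

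**The construction.** There are two ideas. The first makes errors contagious. Classes carry signs, and the weak label reveals a product of two signs. An error on class $j$ then goes unnoticed only if many other classes change sign too. These include the vertices of a complete graph, which must be sent to a clique in a copy of $G$.

The classes in that copy must in turn be sent somewhere that preserves their edges. The second idea is to provide a cascade of copies of $G$, each half the size of the previous one. Each step merges only two classes at a time, and only the last, tiny copy loses its edges.

Let $K=|T|$ and $w=(r_j\mu)^{1/M}$. Let $B=2^L$, where $L\ge1$ is the least integer with $B\theta\ge w$. Inside $T$, choose disjoint sets:

- a set $J$ of $\lceil r_j/\theta\rceil$ classes;
- two sets $F_+,F_-$ of $\lceil K/4\rceil$ classes each;
- a *level* $V_0=\{0\}\times[k]\times[B]$, carrying the complete graph on $[k]$;
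- levels $V_\ell=\{\ell\}\times[n]\times[B/2^\ell]$ for $1\le\ell\le L$, each carrying $G$.

The *vertex* of a class $(\ell,v,i)$ is $v$. The sign $\chi$ is $+1$ on $j$, $F_+$ and the even levels. It is $-1$ on $J$, $F_-$ and the odd levels, and $0$ elsewhere. With $A=\{j\}\cup J$, set $\sigma=(\sigma_1,\sigma_2,\sigma_3,\sigma_4)$, where
$$
\begin{aligned}
\sigma_1(\mathbf y)&=\mathbf 1\{y_1\in A\},\\
\sigma_2(\mathbf y)&=\chi(y_1)\chi(y_2),\\
\sigma_3(\mathbf y)&=\mathbf 1\{\text{all }y_i\text{ lie in one level, whose graph joins the vertices of }y_1,y_2\},\\
\sigma_4(\mathbf y)&=a\ \text{ if }\mathbf y=(a,\dots,a)\text{ with }a\ne j,\quad\text{and }*\text{ otherwise}.
\end{aligned}
$$
The last coordinate makes $\sigma$ $M$-unambiguous. It also makes $\mathbf r$ identifiable from weak labels, since $\mathbb P(\sigma_4(\mathbf Y)=a)=r_a^M$ for $a\ne j$. The hard components therefore satisfy the injectivity condition that [1] uses for marginal estimation.

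**Comparing classes.** Ordering the classes might seem easier than bounding their risks. It is also hard.

**Corollary 5.** *Let $M\ge3$, let $\mathbf r$ be uniform, and let $t=5^Mc^{1-M}$. Consider an $M$-unambiguous $\sigma$ and two classes, both with $\lambda\in[1/3,M]$, such that $\Phi(t)=1$ for one and $\Phi(t)\le33\cdot5^Mc^{2-M}$ for the other. Such inputs exist for all large $c$. Unless P = NP, no polynomial-time algorithm always identifies the harder class.*

The existence statement is unconditional. Equal frequencies and comparable initial growth rates can conceal an imbalance of order $c^{M-2}$.

## 4 Algorithms: Limits Of Validation And Mitigation

Program (1) summarizes a classifier by its partial risk. We now consider two further sources of information: the validation sample itself, and the marginal of the predictions.

### 4.1 Validating A Classifier With Weak Labels

Here the predictions $\hat Y$ are uniform, while the hidden marginal is unknown and need only satisfy $r_j>0$. A *validator* receives $\sigma$, $j$, and $m$ independent samples $(\hat{\mathbf Y},\sigma(\mathbf Y))$. It is *sound* if, for every $M$-unambiguous $\sigma$, it accepts with probability at most $1/3$ whenever $R_j>1/2$. It *certifies* $(\sigma,j)$ if it accepts with probability at least $2/3$ when $\hat Y=Y$.

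Let $\mathcal N$ be the family of $M$-unambiguous pairs $(\sigma,j)$ for which every classifier satisfies $\varepsilon_j\le22R_{\mathsf P}$ under uniform gold labels.

**Theorem 6 (Sample cost of efficient validation).** *Let $M\ge3$.*

*(a) With unlimited computation, a sound validator certifies all of $\mathcal N$ from $44c$ samples.*

*(b) A sound polynomial-time validator certifies all of $\mathcal N$ from $176M^4c^{M-1}$ samples.*

*(c) Unless NP $\subseteq$ BPP, no sound randomized polynomial-time validator does so from $\lfloor c^{M-1}/(6\cdot5^M)\rfloor$ samples for all large $c$. This holds even if soundness is required only for hidden marginals within total variation $c^{-\gamma}$ of uniform, for any fixed $0<\gamma<1/M$.*

Part (c) covers any efficient use of the sample, including estimating the hidden marginal from it.

### 4.2 Enforcing The Marginal Of The Hidden Labels

The mitigation methods of [1] move the predicted marginal toward an estimate of $\mathbf r$, using a tolerance or a penalty. We ask whether such a constraint makes risks easier to certify.

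Let $\mathbf r$ be uniform. Let $\Phi^\eta_{\sigma,j}$ be the value of (1) with the added constraint $\mathrm{TV}(\mathbf q,\mathbf r)\le\eta$. For $g\ge1$, the promise problem $\mathrm{Safe}_\eta(g)$ asks us to accept $(\sigma,j,t)$ if $\Phi^\eta_{\sigma,j}(gt)\le1/2$, and to reject it if $\Phi^\eta_{\sigma,j}(t)>1/2$. Thus $g$ is the slack allowed in the partial risk. Put
$$
g_0=\frac{c^{M-2}}{44\cdot5^M},\qquad g_1=30(2M+1)\,c\lceil\ln c\rceil .
$$
Recall that AM consists of the problems with a constant-round, public-coin interactive proof that a polynomial-time verifier can check.

**Theorem 7 (Approximate and exact enforcement).** *Let $M\ge3$, let $\mathbf r$ be uniform, and let $c$ be large.*

*(a) For fixed $0<\gamma<1/M$ and $\eta\ge c^{-\gamma}$, the problem $\mathrm{Safe}_\eta(g_0)$ is coNP-hard.*

*(b) The problem $\mathrm{Safe}_0(g_1)$ is in AM.*

*(c) Graph non-isomorphism reduces in polynomial time to $\mathrm{Safe}_0(g_0)$.*

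For $M\ge4$ and large $c$, we have $g_1\le g_0$. If coNP $\subseteq$ AM, the polynomial hierarchy collapses [14]. Barring that collapse, the certificates in (b) therefore cannot be extended to the tolerances in (a).

The reason for the difference is that the cascade merges classes, which disturbs the marginal slightly. Under the exact constraint, a bad classifier can be rounded to a permutation that nearly preserves $\sigma$. A prover can rule out such permutations by recovering class $j$ from a randomly relabeled synthetic dataset.

## 5 Related work

**NeSy.** The closest work is [1], which introduces the risk program and does not analyze its approximability. Our use of constant label vectors and of single-position changes follows the two unambiguity conditions of [2].

**Reasoning shortcuts.** Marconato et al. [3] study classifiers that produce correct outputs from incorrect labels. He and Li [4] relate learnability to uniqueness in a constraint satisfaction problem. Takemura, Inoue and Nishino [5] prove that deciding shortcut-freeness of a constraint set is coNP-complete. That result concerns exact shortcuts, which $M$-unambiguity excludes in our setting. We obtain matching approximation factors for components that have no exact shortcut.

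**Evaluation and sample cost.** Maia Polo et al. [6] bound classifier performance under programmatic weak supervision by convex programs. Blanc et al. [7] derive computational–statistical tradeoffs for learning from NP-hardness. Theorem 6 is a tradeoff of this kind for validation.

**Approximate symmetries.** Hardness of approximate graph isomorphism is studied in [8, 9], where the maps are bijections. Our protocol adapts the graph non-isomorphism protocol of Goldreich, Micali and Wigderson [10]. We follow Goldreich and Goldwasser [11] in using such a protocol to limit hardness of approximation. Corollary 5 uses Selman's selection argument [12].

## 6 Conclusions and Future Work

For wide-tailed marginals, a closed-form bound attains the best polynomial-time approximation of the risk program, up to a constant, unless P = NP. With balanced labels, initial growth rates determine the curves up to a constant when $M=2$. They can miss polynomially large imbalances when $M\ge3$.

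**Comments on the theory.** The lower bounds are worst-case over $\sigma$ and asymptotic in $c$, and their constants are exponential in $M$. They concern certification. They do not say that training finds the bad classifiers, or that particular components such as the maximum are hard to analyze.

**Open questions.** Theorem 7(b) needs a powerful prover. We do not know whether a quasi-polynomial algorithm can beat $g_0$ under exact enforcement. We also do not know the smallest tolerance at which coNP-hardness persists.

## References

[1] E. Tsamoura, K. Wang, D. Roth. Imbalances in neurosymbolic learning: Characterization and mitigating strategies. NeurIPS 2025. arXiv:2407.10000.

[2] K. Wang, E. Tsamoura, D. Roth. On learning latent models with multi-instance weak supervision. NeurIPS 2023. arXiv:2306.13796.

[3] E. Marconato, S. Teso, A. Vergari, A. Passerini. Not all neuro-symbolic concepts are created equal: Analysis and mitigation of reasoning shortcuts. NeurIPS 2023.

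[4] H.-Y. He, M. Li. A learnability analysis on neuro-symbolic learning. arXiv:2503.16797, 2025.

[5] A. Takemura, K. Inoue, M. Nishino. Constraint-based analysis of reasoning shortcuts in neurosymbolic learning. arXiv:2604.23377, 2026.

[6] F. Maia Polo, S. Maity, M. Yurochkin, M. Banerjee, Y. Sun. Weak supervision performance evaluation via partial identification. NeurIPS 2024.

[7] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

[8] V. Arvind, J. Köbler, S. Kuhnert, Y. Vasudev. Approximate graph isomorphism. MFCS 2012.

[9] R. O'Donnell, J. Wright, C. Wu, Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. SODA 2014.

[10] O. Goldreich, S. Micali, A. Wigderson. Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. JACM, 1991.

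[11] O. Goldreich, S. Goldwasser. On the limits of nonapproximability of lattice problems. JCSS, 2000.

[12] A. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. Mathematical Systems Theory, 1979.

[13] S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. STOC 1986.

[14] R. Boppana, J. Håstad, S. Zachos. Does co-NP have short interactive proofs? Information Processing Letters, 1987.

[15] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

## Appendix Organization

- Appendix A compares the two forms of the program and checks the wide-tailed examples.
- Appendix B proves the upper and lower bounds of Section 3.
- Appendix C proves the results on validation and marginal constraints.

## A Extended Preliminaries

**Equality in the risk program.** Choose two classes other than $j$. The corresponding constant classifiers predict different weak labels, so one of them has $R_{\mathsf P}\ge1/2$. It also has $R_j=1$. Move a maximizer of (1) linearly toward this classifier. Along the segment, $R_j$ does not decrease and $R_{\mathsf P}$ is continuous. For $t\le1/2$, some maximizer therefore has $R_{\mathsf P}=t$.

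**Wide-tailed families.** In the first two examples, take all classes other than $j$ as the tail. For large $c$, we have $\mu\ge1/2$ and $r_j\le\rho/c$, with $\rho=1$ for uniform labels. This gives the required inequality. Also $\theta=1/(c-1+\rho)$, so $\Gamma_j=\Theta(\rho c^{M-2})$.

For exponential decay, write $\rho=r_{\max}/r_{\min}$. There is a tail with at least $\lfloor(c-1)/\log_2\rho\rfloor$ classes. Moreover, $\theta\ge1/(\rho c)$ and $r_j\le\rho/c$. Thus $r_j/\mu^{M-1}=O(\rho^M(\log\rho)^{M-1}/c)$, which is at most $c^{-1/(2M+2)}$ for large $c$.

## B Proofs and Details on Section 3

### B.1 Proof of Proposition 1

For $a\ne a'$, change $(a,\dots,a)$ into $(a',\dots,a')$ one position at a time. Some step changes $\sigma$, and the other $M-1$ entries at that step have probability at least $\theta^{M-1}$. Hence
$$
d(a,a')\ge\theta^{M-1}.\tag{3}
$$
Define
$$
e(a,b)=\sum_{i=1}^M\mathbb P\big(\sigma(\mathbf Y^{i\to a})\ne\sigma(\hat{\mathbf Y}^{i\to b})\big).
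$$
Independence gives $\mathbb E\,e(Y,\hat Y)=MR_{\mathsf P}$. The triangle inequality gives $d(a,a')\le e(a,b)+e(a',b)$.

Let $\psi(b)$ minimize $e(\cdot,b)$. By (3), $e(a,b)\ge\theta^{M-1}/2$ whenever $a\ne\psi(b)$. With $z=R_{\mathsf P}/\theta^{M-1}$, Markov's inequality yields
$$
\beta:=\mathbb P\big(Y\ne\psi(\hat Y)\big)\le2Mz .
$$

Let $D=\{b:\psi(b)\ne b\}$ and $p_b=\mathbb P(Y=\psi(b),\hat Y=b)$. If all $M$ pairs equal $(\psi(b),b)$ for some $b\in D$, the predicted weak label is wrong. Thus $\sum_{b\in D}p_b^M\le R_{\mathsf P}$.

The event $\{Y\ne\psi(\hat Y)\text{ or }\hat Y\in D\}$ has probability $\tau=\beta+\sum_{b\in D}p_b$. Outside it, $Y=\hat Y\notin D$. It follows that $R\le\tau$ and $|D|\theta\le\tau$. By Hölder's inequality and the weighted AM–GM inequality,
$$
\sum_{b\in D}p_b\le|D|^{1-1/M}R_{\mathsf P}^{1/M}\le\tau^{1-1/M}z^{1/M}\le\Big(1-\frac1M\Big)\tau+\frac zM .
$$
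Therefore $R\le\tau\le M\beta+z\le(2M^2+1)z$. ∎

### B.2 Proof of Theorem 2

(a) Fix a position $i$ and labels $a\ne b$. Consider the event that $(Y_i,\hat Y_i)=(a,b)$, all other positions are classified correctly, and the predicted weak label is wrong. Its probability is at least
$$
r_aH_{ab}\Big[\mathbb P\big(\sigma(\mathbf Y^{i\to a})\ne\sigma(\mathbf Y^{i\to b})\big)-(M-1)R\Big].
$$
These events are disjoint. Summing over $i$ and over the pairs with exactly one entry equal to $j$ gives
$$
R_{\mathsf P}\ge\varepsilon_j\big(\lambda_j-M(M-1)R\big).
$$
Since $M(M-1)(2M^2+1)\le2M^4$, Proposition 1 gives $M(M-1)R\le\lambda_j/2$ when $R_{\mathsf P}\le t_j$. This proves (a).

(b) Part (a) implies $\Phi_{\sigma,j}\le U_j$. For the other direction, let $t\le t_j$ and let $b$ attain $\lambda_j$. Consider the classifier that sends mass $x\le r_j$ from class $j$ to $b$ and makes no other error. Separating samples with one error from those with more gives
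$$
R_{\mathsf P}\le x\lambda_j+\binom M2x^2.\tag{4}
$$
Take $x=\min\{r_j,t/(2\lambda_j)\}$. By the definition of $t_j$ and (3), $\binom M2x\le\theta^{M-1}\le\lambda_j$, so $R_{\mathsf P}\le t$. Hence
$$
\Phi_{\sigma,j}(t)\ge\min\{1,t/(2r_j\lambda_j)\}\ge U_j(t)/4 .
$$
For $t>t_j$, monotonicity and $\Gamma_j\ge1$ give $\Phi_{\sigma,j}(t)\ge\Phi_{\sigma,j}(t_j)\ge1/(8M^4\Gamma_j)$. ∎

### B.3 Proof of Proposition 3

**The sets fit in the tail.** Since $\mu\le1$, condition (2) gives
$$
1\le r_j/\theta\le K/(16n)^M,\qquad \theta\le w\le\mu/(16n).
$$
In particular, $K\ge(16n)^M\ge1024$. The choice of $B$ gives $w\le B\theta\le2w$. The levels therefore contain at most $2nB\le K/4$ classes. Also $|J|\le2r_j/\theta\le K/512$ and $|F_+|+|F_-|\le K/2+2$. The total is at most $K$.

Write $F=F_+\cup F_-$, and let $r(\cdot)$ denote the probability of a set of classes. Then
$$
r(F)\ge\mu/2,\qquad r_j\le r(A)\le5r_j .
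$$
For $b\notin A$, the coordinate $\sigma_1$ gives $d(j,b)\ge1$. For $b\in J$, the coordinate $\sigma_2$ gives $d(j,b)\ge2r(F)\ge\mu$. Thus $\lambda_j\ge\mu$.

**Part (a).** Let $u_1,\dots,u_k$ form a clique. Define a classifier as follows.

- Send $j$ to a uniform element of $J$, and every element of $J$ to $j$.
- Exchange $F_+$ and $F_-$ by a bijection.
- Send $(0,v,i)$ to $(1,u_v,\lceil i/2\rceil)$.
- For $1\le\ell<L$, send $(\ell,v,i)$ to $(\ell+1,v,\lceil i/2\rceil)$.
- Send the $n$ classes of $V_L$ injectively into whichever of $F_+,F_-$ has the opposite sign.
- Fix every class of sign zero.

Clearly $R_j=1$. The classifier preserves membership in $A$ and negates $\chi$, so it always preserves $\sigma_1$ and $\sigma_2$.

A prediction lies in $V_{\ell+1}$ exactly when the gold label lies in $V_\ell$, and no prediction lies in $V_0$. Each move between levels preserves both adjacency and non-adjacency. Hence $\sigma_3$ can change only if all gold labels lie in $V_L$. This has probability at most $(2n\theta)^M\le K\theta^M$.

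For a class $a$ of sign zero, $Y=a$ exactly when $\hat Y=a$. So $\sigma_4$ can change only if $\mathbf Y$ or $\hat{\mathbf Y}$ equals $(a,\dots,a)$ for some $a\in T$ of nonzero sign. Every such class has $r_a\le2\theta$ and $q_a\le4\theta$. Indeed, a class in $J$ receives mass $r_j/|J|\le\theta$, and any other receives at most two tail classes. Altogether,
$$
R_{\mathsf P}\le(1+2^M+4^M)K\theta^M\le5^M\mu\theta^{M-1}.
$$

For uniform $\mathbf r$, we have $|J|=1$, so the prediction is a function of $Y$. Outside the levels, $q_a\ge r_a$. Therefore $\mathrm{TV}(\mathbf q,\mathbf r)\le2nB\theta\le4nw\le4nc^{-1/M}$.

**Part (b).** Fix any classifier. Call a pair $(Y,\hat Y)$ *flipped* if $\chi(\hat Y)=-\chi(Y)\ne0$. For $v\in[k]$, let $P_v=\{0\}\times\{v\}\times[B]$, so that $r(P_v)\ge w$. Draw the following copies of $(Y,\hat Y)$, all independently:

- $Z_A,Z_F,Z_1,\dots,Z_k$, conditioned on $Y$ lying in $A,F,P_1,\dots,P_k$, respectively;
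- a list $W$ of $M-2$ unconditioned pairs;
- a list $W'$ of $M-2$ pairs conditioned on $Y\in P_1$.

Form the *tests*
$$
(Z_A,Z_F,W),\qquad (Z_v,Z_F,W)\ \ (v\in[k]),\qquad (Z_v,Z_{v'},W')\ \ (v<v').
$$
A test *fails* if its gold and predicted weak labels differ.

Each test is distributed as a sample conditioned on $\mathbf Y$ lying in a certain product set. These sets are pairwise disjoint, as their first two factors show. For the three kinds of test, their probabilities are at least $r_j\mu/2$, $w\mu/2$ and $w^M$. Since $w\mu/2\ge w^2\ge w^M=r_j\mu$, all are at least $r_j\mu/2$. By disjointness, the unconditional error probabilities on these sets sum to at most $R_{\mathsf P}$. A union bound gives
$$
\mathbb P(\text{some test fails})\le\frac{2R_{\mathsf P}}{r_j\mu}.\tag{5}
$$

Suppose $Z_A$ is flipped and no test fails. By $\sigma_2$, the pair $Z_F$ is flipped, and then so is every $Z_v$. The predictions in $Z_1,\dots,Z_k$ thus have sign $-1$. Every test of the third kind has gold value $\sigma_3=1$. So these predictions lie in one level and have pairwise adjacent vertices. The level is odd and therefore carries $G$. This produces a $k$-clique, a contradiction. Hence (5) also bounds $\mathbb P(\text{flipped}\mid Y\in A)$.

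Finally, suppose exactly one of $Y,\hat Y$ equals $j$. Either exactly one of them lies in $A$, or both do and the pair is flipped. By $\sigma_1$, the first event has probability at most $R_{\mathsf P}$. Thus
$$
\varepsilon_j\le R_{\mathsf P}+5r_j\cdot\frac{2R_{\mathsf P}}{r_j\mu}\le\frac{11R_{\mathsf P}}{\mu}.\qquad∎
$$

### B.4 Proof of Theorem 4

Given $(G,k)$, choose a sufficiently large $c\ge(16n)^{M/\delta}$ that is polynomial in $n$. The largest tail then satisfies (2). By Proposition 3, $\Phi_{\sigma,j}(t^*)=1$ if $G$ has a $k$-clique. Otherwise,
$$
\Phi_{\sigma,j}(t^*)\le\frac{11t^*}{\mu r_j}=\frac{11\cdot5^M}{\Gamma_j}.
$$
The supposed algorithm returns at least $1$ in the first case and at most $11/12$ in the second. It therefore decides Clique, which is NP-complete [15]. Theorem 2 gives the matching upper bound. ∎

### B.5 Proof of Corollary 5

Take two Clique instances and a sufficiently large $c$, polynomial in their sizes. Choose classes $j',j''$ and disjoint tails of size $\lfloor(c-2)/2\rfloor$ that avoid both. Their weights lie in $[1/3,1/2]$. Construct $\sigma',\sigma''$ by Proposition 3, and let $\sigma=(\sigma',\sigma'')$.

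Adding coordinates to a component cannot decrease $R_{\mathsf P}$ or $\lambda$. So both classes have $\lambda\in[1/3,M]$, and a class whose graph has no clique of the required size has $\Phi(t)\le33ct=33\cdot5^Mc^{2-M}$.

Suppose the first graph has its clique. The classifier of Proposition 3(a) preserves $\sigma''_1,\sigma''_2,\sigma''_3$. The only additional errors, from $\sigma''_4$, occur when $\mathbf Y$ or $\hat{\mathbf Y}$ is $(j',\dots,j')$. Its partial risk is thus at most $t/2+2c^{-M}\le t$, and $\Phi_{\sigma,j'}(t)=1$. The second graph is symmetric. This proves existence.

An algorithm that identifies the harder class now selects the positive Clique instance whenever exactly one is positive. Run it with a polynomial time limit, making an arbitrary choice if it gives no answer. Given a Boolean formula, substitute both values for a variable, reduce the two formulas to Clique, and keep the selected one. This preserves satisfiability. Repeating over all variables and checking the final assignment decides SAT. ∎

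## C Proofs and Details on Section 4

Here we apply Proposition 3 to the uniform marginal with $T=\mathcal Y\setminus\{j\}$, so $\mu\ge1/2$. We choose $c$ polynomial in $n$ and large enough for (2) and, when $\gamma$ is given, for $4nc^{-1/M}\le c^{-\gamma}$.

### C.1 Proof of Theorem 6

Exchanging $Y$ and $\hat Y$ preserves $R_{\mathsf P}$ and $\varepsilon_j$. Inequalities between these quantities proved for uniform gold labels therefore also hold for uniform predictions. We compute $\lambda_j$ and $t_j$ under the uniform marginal.

If $R_j>1/2$, then $\mathbb P(Y=j,\hat Y\ne j)>\mathbb P(Y=\hat Y=j)$. Adding $\mathbb P(Y\ne j,\hat Y=j)$ to both sides gives $\varepsilon_j>1/c$.

(a) Accept if $(\sigma,j)\in\mathcal N$, $m\ge44c$, and every weak label in the sample is predicted correctly. On $\mathcal N$, the condition $R_j>1/2$ forces $R_{\mathsf P}>1/(22c)$. The acceptance probability is then at most $\exp(-2)<1/3$.

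(b) By Theorem 2(a), $R_j>1/2$ forces $R_{\mathsf P}\ge\min\{t_j,\lambda_j/(2c)\}=t_j$. It is therefore sound to accept if $m\ge2/t_j$ and the sample shows no error. On $\mathcal N$, letting $x\to0$ in (4) gives $\lambda_j\ge1/22$. Hence $2/t_j\le176M^4c^{M-1}$.

(c) Construct $\sigma$ from $(G,k)$. Draw uniform vectors $\hat{\mathbf Y}$ and run the validator on the samples $(\hat{\mathbf Y},\sigma(\hat{\mathbf Y}))$. If $G$ has no $k$-clique, then $(\sigma,j)\in\mathcal N$, and it accepts with probability at least $2/3$.

Otherwise, let $\phi$ be the map from Proposition 3(a), and consider gold labels $Y=\phi(\hat Y)$. This distribution has $r_j=1/c$ and $R_j=1$, and its hidden marginal is within $c^{-\gamma}$ of uniform. Its $m$ samples coincide with ours except with probability at most $m\,5^Mc^{1-M}\le1/6$. By soundness, the validator accepts our samples with probability at most $1/2$. Repetition decides Clique with bounded error. ∎

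### C.2 Proof of Theorem 7

**Part (a).** Take $t=5^Mc^{1-M}$. If $G$ has a $k$-clique, Proposition 3(a) gives $\Phi^\eta_{\sigma,j}(t)=1$. Otherwise, Proposition 3(b) gives $\Phi^\eta_{\sigma,j}(g_0t)\le22cg_0t=1/2$.

**Part (b): rounding.** For a permutation $\pi$, let $R_{\mathsf P}(\pi)$ be the partial risk of $\hat Y=\pi(Y)$. We first show that
$$
\Phi^0_{\sigma,j}(t)>1/2\ \Longrightarrow\ \text{some }\pi\text{ has }\pi(j)\ne j\text{ and }R_{\mathsf P}(\pi)\le2(2M+1)t.\tag{6}
$$
Let $H$ attain $\Phi^0_{\sigma,j}(t)$. It is doubly stochastic. By the Birkhoff–von Neumann theorem, there is a random permutation $\Pi$ with $\mathbb P(\Pi(a)=b)=H_{ab}$. Take it independent of the sample. Since $\hat{\mathbf Y}$ has the same law as $\mathbf Y$, the function $e$ of Appendix B.1 satisfies $d(b,b')\le e(a,b)+e(a,b')$.

Condition on $\Pi$, and replace $\hat Y_i$ by $\Pi(Y_i)$ one position at a time. At step $i$, the other entries are independent, uniform, and independent of $(Y_i,\hat Y_i)$. Summing over the steps and averaging over $\Pi$ gives
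$$
\mathbb P\big(\sigma(\hat{\mathbf Y})\ne\sigma(\Pi\mathbf Y)\big)
\le\mathbb E\,d(\hat Y,\Pi(Y))
\le\mathbb E\,e(Y,\hat Y)+\mathbb E\,e(Y,\Pi(Y))\le2Mt.
$$
The last step uses that $(Y,\Pi(Y))$ has the law of $(Y,\hat Y)$. Hence $\mathbb E\,R_{\mathsf P}(\Pi)\le(2M+1)t$. Since $\mathbb P(\Pi(j)\ne j)>1/2$, (6) follows.

**Part (b): the protocol.** If $g_1t\ge1$, then $\Phi^0_{\sigma,j}(g_1t)=1$, and the verifier rejects. Otherwise, put
$$
h=c\lceil\ln c\rceil,\qquad u=\max\{g_1t,c^{-M}\},\qquad m=\lceil2h/u\rceil\le3h/u.
$$
Thus $m$ is polynomial in $c$. The verifier draws a secret uniform permutation $\omega$ and $m$ independent uniform vectors $\mathbf y$. It sends the pairs $(\mathbf y,\sigma(\omega\mathbf y))$, and accepts if the prover answers $\omega^{-1}(j)$.

Suppose $\Phi^0_{\sigma,j}(g_1t)\le1/2$. Every $\pi$ that moves $j$ then has $R_{\mathsf P}(\pi)>g_1t$. This risk is a multiple of $c^{-M}$, so it is at least $u$. The prover finds a permutation $\omega'$ consistent with the message and answers $\omega'^{-1}(j)$. The answer is wrong only if $\omega'\omega^{-1}$ moves $j$. Each such $\omega'$ is consistent with probability at most $(1-u)^m$. The rejection probability is therefore at most $c!\exp(-2h)\le1/27$.

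Suppose instead that $\Phi^0_{\sigma,j}(t)>1/2$, and take $\pi$ from (6). The secrets $\omega$ and $\pi\omega$ are both uniform, and they require different answers. With the same vectors $\mathbf y$, they produce the same message except with probability at most $mR_{\mathsf P}(\pi)$. Any prover thus succeeds with probability at most
$$
\frac12+\frac{mR_{\mathsf P}(\pi)}2\le\frac12+\frac{3h(2M+1)t}{u}\le\frac35 .
$$
Parallel repetition amplifies this gap. Constant-round private-coin proofs can be converted into constant-round public-coin proofs [13], so the problem is in AM.

**Part (c).** Given graphs $G_0,G_1$ on $[n]$ with $n\ge2$, modify the construction to use only two levels $V_\ell=\{\ell\}\times[n]\times[B]$, carrying $G_\ell$ for $\ell=0,1$. They fit because $2nB\le K/4$. On vectors within one level, let $\sigma_3$ report whether the first two vertices are equal, adjacent, or distinct and non-adjacent. Give it a fourth value on all other vectors.

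If the graphs are isomorphic, exchange the levels along an isomorphism, exchange $F_+$ with $F_-$, and exchange $j$ with the single class in $J$. This permutation moves $j$ and changes only $\sigma_4$, so its partial risk is at most $c^{1-M}$.

If they are not isomorphic, repeat the proof of Proposition 3(b) with $k=n$. A flipped $Z_A$ with no failing test would give an injection from $G_0$ to $G_1$ that preserves adjacency and non-adjacency, and hence an isomorphism. So $\varepsilon_j\le22R_{\mathsf P}$ for every classifier. The choice of $t$ in part (a) completes the reduction. ∎
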